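\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Piid}{\mathbb{P}^{\mathrm{iid}}}
\newcommand{\Pex}{\mathbb{P}^{\mathrm{exch}}}
\newcommand{\diid}{d^{\mathrm{iid}}}
\newcommand{\dex}{d^{\mathrm{exch}}}
\newcommand{\Pwor}{\mathbb{P}_{\mathrm{wor}}}
\newcommand{\Ewor}{\mathbb{E}_{\mathrm{wor}}}
\newcommand{\Ewr}{\mathbb{E}_{\mathrm{wr}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}

\title{Randomness and exchangeability\\ for online tests with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

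\begin{abstract}
A finite data sequence can be tested for randomness (the observations are IID) or for the weaker property of exchangeability. Measure the evidence provided by a critical region by minus the natural logarithm of its size. For $N$ binary observations the evidence against the two hypotheses differs by $O(\log N)$, but in large observation spaces the difference can be of order $N$. This paper shows that for online tests the difference is governed by memory. If a test that reads the observations once and has at most $e^s$ states provides evidence $d$ against exchangeability and $d+g$ against randomness, then
\[
  g e^{-d/g}\le 28(s+5),
\]
for every observation space and every $N$. In particular, the two amounts of evidence are asymptotically equal when they are large compared with $s+5$. The bound on memory is optimal up to absolute constants for all $d\ge0$ and all attainable $g\ge1$, provided the observation space has at least $N$ measurable points. It follows from a maximal inequality comparing random permutations with sampling with replacement. The same inequality shows that finite-state e-processes for randomness satisfy a weakened form of Ville's inequality on every finite exchangeable sequence.
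\end{abstract}

\section{Introduction}\label{sec:intro}

Two assumptions are commonly used to say that a dataset is homogeneous. Under \emph{randomness} the observations are independent and have a common unknown distribution. Under \emph{exchangeability} all their orderings are equally likely. Learning theory mostly uses the first assumption, whereas permutation tests and conformal martingales check the second. Shuffling a dataset also guarantees only the second. For infinite sequences de Finetti's theorem largely removes the distinction, but for finite sequences it remains.

The question of how much it matters goes back to Kolmogorov, whose definition of a Bernoulli sequence \cite{Kolmogorov} in fact formalizes exchangeability \cite{Vovk86}. In \emph{Testing randomness} \cite[Section~5]{Vovk19}, Vovk shows that the size of a critical region $E\subseteq\{0,1\}^N$ grows by a factor of at most $1.5\sqrt N$ when the null hypothesis is enlarged from randomness to exchangeability. On the logarithmic scale, therefore, little is lost by testing exchangeability instead of randomness. This is the first half of his argument for the efficiency of conformal martingales, and he raises the problem of removing the restriction to binary observations.

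For arbitrary tests the restriction cannot be removed. The event that the observations are $1,\dots,N$ in some order has probability $1$ under an exchangeable distribution, and probability at most $N!/N^N=e^{-N+o(N)}$ under every IID distribution. For this phenomenon see \cite{VGS,Vovk25a,Vovk25b}. However, the main concern of \cite{Vovk19} is testing online, and an online test that recognizes this event has to remember which observations it has seen. We ask whether a large difference between the two hypotheses always requires a large memory.

It does, and the amount of memory can be found up to a constant factor. Suppose that the size of a critical region is $e^{-d}$ under exchangeability and $e^{-d-g}$ under randomness.
\begin{itemize}
\item If the region is recognized online with at most $e^s$ states, then $ge^{-d/g}\le28(s+5)$ (Theorem~\ref{thm:main}). Neither the observation space nor $N$ enters this bound.
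\item Conversely, let the observation space have at least $N$ measurable points, let $d\ge0$, and let $1\le g\le\ln(N^N/N!)$. Then memory $s=O(1+ge^{-d/g})$ suffices for a gap of at least $g$ with evidence at most $d$ against exchangeability (Theorem~\ref{thm:converse}).
\end{itemize}
So evidence against randomness that greatly exceeds the memory of the test is, almost entirely, evidence against exchangeability. The $\log N$ of the binary case also receives an explanation: it is the memory needed to count the 1s.

Earlier comparisons of the two hypotheses restrict either the sample or the statistic. Diaconis and Freedman \cite{DF} consider a short initial segment of an exchangeable sequence. Hoeffding \cite[Theorem~4]{Hoeffding} considers convex functions of a sum. Products $\prod_t\varphi_t(z_t)$, which in our terminology have no memory, are covered by the permanent inequality of Carlen, Lieb, and Loss \cite{CLL} and its sharp extension by Bristiel and Caputo \cite[Corollary~1.14]{BC}. Our main inequality (Theorem~\ref{thm:max}) extends the latter, up to an absolute constant in the exponent, to any number of states and to the running maximum.

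Bounded memory has been studied in cryptography, where streaming switching lemmas compare $n$ draws with and without replacement from $N$ items \cite{JT,Dinur,SOS}. Dinur \cite{Dinur} bounds the difference between the probabilities of an event by $O(ns\log n/N)$, which is vacuous in our case $n=N$. Shahaf, Ordentlich, and Segev \cite{SOS} bound the Kullback--Leibler divergence between the outputs. A bound $B$ on that divergence only yields $d+g\le e^d(B+\ln2)$, and so says little about small critical regions. Our Lemma~\ref{lem:short} is a multiplicative relative of these results.

Section~\ref{sec:memory} defines memory. Section~\ref{sec:gap} states the two theorems about critical regions and proves the converse. Section~\ref{sec:validity} states the maximal inequality and derives its consequences for validity. The proof of the inequality occupies Sections~\ref{sec:short}--\ref{sec:proof}.

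\section{Online tests with bounded memory}\label{sec:memory}

Fix a measurable space $\ZZ$ of observations and a horizon $N$. An \emph{automaton with $W$ states} consists of an initial state $m_0\in\{1,\dots,W\}$ and measurable functions $U_t:\{1,\dots,W\}\times\ZZ\to\{1,\dots,W\}$. On reading $z_1,\dots,z_N$ it passes through the states
\[
  m_t:=U_t(m_{t-1},z_t),\qquad t=1,\dots,N.
\]
It has \emph{memory $s$} if $W\le e^s$. The functions $U_t$ may depend on $t$ and $N$ and need not be computable. Only the information carried from one step to the next is restricted.

An event $E\subseteq\ZZ^N$ \emph{has memory $s$} if $E=\{m_N\in F\}$ for an automaton with memory $s$ and a set $F$ of states. A process $S=(S_1,\dots,S_N)$ \emph{has memory $s$} (or has $W$ states) if, for such an automaton,
\begin{equation}\label{eq:process}
  S_t=\psi_t(m_t)\prod_{i=1}^t\varphi_i(m_{i-1},z_i),
\end{equation}
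where $\varphi_i$ and $\psi_t$ are measurable and take values in $[0,\infty)$.

Intuitively, \eqref{eq:process} is the capital of a gambler who chooses each bet from the current state. The capital itself is kept with infinite precision and does not count towards memory. Every positive power of $S$ has the same memory as $S$. If an event $E$ has memory $s$, so does the process $(0,\dots,0,1_E)$.

\section{The gap between randomness and exchangeability}\label{sec:gap}

Following \cite{Vovk19}, define the upper probabilities of a nonempty event $E\subseteq\ZZ^N$ by
\[
  \Piid(E):=\sup_Q Q^N(E),\qquad \Pex(E):=\sup_P P(E),
\]
where $Q$ ranges over the probability measures on $\ZZ$ and $P$ over the exchangeable probability measures on $\ZZ^N$. The evidence that $E$ provides against the two hypotheses is
\[
  \diid(E):=-\ln\Piid(E),\qquad \dex(E):=-\ln\Pex(E),
\]
and we set $\gap(E):=\diid(E)-\dex(E)$.

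Let $G_n:=\ln(n^n/n!)$, with $G_0:=0$. We always have $0\le\gap(E)\le G_N$. Indeed, an exchangeable measure is a mixture of the laws of random permutations of fixed sequences, and a random permutation is a sample with replacement conditioned on an event of probability $N!/N^N$. Throughout the paper,
\begin{equation}\label{eq:c}
  c(s,\epsilon):=10(s+5)\,\epsilon e^{1/\epsilon}.
\end{equation}

\begin{theorem}\label{thm:main}
Let a nonempty event $E\subseteq\ZZ^N$ have memory $s$, and set $d:=\dex(E)$ and $g:=\gap(E)$. Then, for every $\epsilon>0$,
\begin{equation}\label{eq:linear}
  g\le\epsilon d+c(s,\epsilon).
\end{equation}
If $g>0$, then
\begin{equation}\label{eq:law}
  ge^{-d/g}\le28(s+5).
\end{equation}
\end{theorem}

The theorem will be deduced from Theorem~\ref{thm:max} in the next section. Its meaning is easiest to see from the following corollary.

\begin{corollary}\label{cor:ratio}
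In the notation of Theorem~\ref{thm:main},
\begin{equation}\label{eq:two}
  \dex(E)\le\diid(E)\le2\dex(E)+28(s+5).
\end{equation}
As $r:=d/(s+5)\to\infty$, we have $g\le(1+o(1))\,d/\ln r$. Consequently, $\dex(E)/\diid(E)\to1$ as $\diid(E)/(s+5)\to\infty$. Both limits are uniform in $\ZZ$, $N$, and $E$.
\end{corollary}

\begin{proof}
Taking $\epsilon:=1$ in \eqref{eq:linear} gives \eqref{eq:two}. Taking $1/\epsilon:=\ln(r/\ln r)$ gives $g\le\epsilon d(1+10/\ln r)$. Finally, \eqref{eq:two} shows that $r\to\infty$ when $\diid(E)/(s+5)\to\infty$.
\end{proof}

\begin{remark}
Let $\ZZ=\{0,1\}$, and let $\Omega_k$ be the set of sequences with $k$ ones. For any nonempty $E$ there is a $k$ with $\Pex(E)=|E\cap\Omega_k|/|\Omega_k|$, and then $\gap(E)\le\gap(\Omega_k)$. The event $\Omega_k$ has memory $\ln(N+1)$, and $\dex(\Omega_k)=0$. So \eqref{eq:two} recovers the bound $O(\log N)$ of \cite{Vovk19} for all binary events, although with a worse constant.
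\end{remark}

The next theorem shows that $ge^{-d/g}$ is the right quantity over the whole range of gaps from $1$ to $G_N$.

\begin{theorem}\label{thm:converse}
There is an absolute constant $C$ with the following property. Suppose that $\ZZ$ contains $N$ points whose singletons are measurable. For all $d\ge0$ and $1\le g\le G_N$ there is a nonempty event $E\subseteq\ZZ^N$ with memory $C(1+ge^{-d/g})$ such that $\dex(E)\le d$ and $\gap(E)\ge g$.
\end{theorem}

\begin{proof}
Mark $K\le N$ of the given points and divide them into $J$ nonempty groups of sizes $k_1,\dots,k_J$. Choose disjoint intervals of $\{1,\dots,N\}$, called windows, of lengths $n_j\ge k_j$. Let $E_0$ be the event that every marked point occurs exactly once. Let $E\subseteq E_0$ require in addition that the points of the $j$th group occur in the $j$th window, for each $j$. To recognize $E$ it is enough to remember which points of the current group have occurred and to have one absorbing state for failure. This takes $2^{\max_jk_j}+1$ states.

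Write $(n)_k:=n(n-1)\cdots(n-k+1)$. Every exchangeable $P$ satisfies $P(E)=P(E_0)\prod_j(n_j)_{k_j}/(N)_K$. We have $\Pex(E_0)=1$. The probability $Q^N(E_0)$ is largest when $Q$ gives mass $1/N$ to each marked point, so that $\Piid(E_0)=(N)_KN^{-K}(1-K/N)^{N-K}$. Hence
\begin{equation}\label{eq:example}
  \dex(E)=\ln\frac{(N)_K}{\prod_j(n_j)_{k_j}},\qquad \gap(E)=G_N-G_{N-K}.
\end{equation}
Since $G_1=G_0$ and $G_{i+1}-G_i=i\ln(1+1/i)$ for $i\ge1$,
\begin{equation}\label{eq:increments}
  1-\frac1{i+1}\le G_{i+1}-G_i\le1,\qquad i\ge0.
\end{equation}

Let $K$ be the smallest integer with $G_N-G_{N-K}\ge g$. By \eqref{eq:increments} we have $K\ge g$ and $K-1-\ln K\le G_N-G_{N-K+1}<g$. As $\ln K\le K/2$ and $g\ge1$, it follows that $K\le4g$.

If $d<12g$, use one group and one window of length $N$. Then $\dex(E)=0$, and $E$ has memory $K+1\le5e^{12}ge^{-d/g}$.

If $d\ge12g$, set $J:=\min\{K,\lfloor e^{d/g-12}\rfloor\}$, make the groups as equal as possible, and set $n_j:=k_j\lfloor N/K\rfloor\ge k_jN/(2K)$. Using $(n)_k\ge(n/e)^k$ and $\sum_jk_j\ln(K/k_j)\le K\ln J$, we obtain
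\begin{align*}
  \dex(E)&\le\sum_jk_j\ln\frac{2eK}{k_j}\le K\ln(2eJ)\\
  &\le g\ln J+(1+\ln K)\ln K+2K\le g\ln J+3K\le d.
\end{align*}
Here we used $J\le K$, $K-g\le1+\ln K$, and $u+u^2\le e^u$ for $u\ge0$. The event has memory $K/J+2\le3+8e^{12}ge^{-d/g}$.
\end{proof}

\begin{example}\label{ex:windows}
Let $\ZZ$ be countably infinite and discrete. In the construction above, fix $J$ groups of size $k$, use windows of length $N/J$, and let $N\to\infty$ through multiples of $J$. By \eqref{eq:example} and \eqref{eq:increments}, $g\to kJ$ and $d\to kJ\ln J$. Thus $ge^{-d/g}\to k$, while the number of states is $2^k+1$. In particular, the factor $28$ in \eqref{eq:law} cannot be replaced by a number below $1/\ln2$.
\end{example}

\section{Validity under exchangeability}\label{sec:validity}

We now pass from critical regions to processes that are monitored at every step. Stopping times refer to the filtration generated by the observations and take values in $\{1,\dots,N\}$.

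\begin{theorem}\label{thm:max}
Let $S$ be a process with memory $s$, and let $\epsilon>0$. For every exchangeable probability measure $P$ on $\ZZ^N$,
\begin{equation}\label{eq:max}
  \Bigl(\int\max_{t\le N}S_t\dd P\Bigr)^{1+\epsilon}
  \le e^{c(s,\epsilon)}\sup_{Q,\tau}\int S_\tau^{1+\epsilon}\dd Q^N,
\end{equation}
where $Q$ ranges over the probability measures on $\ZZ$ and $\tau$ over the stopping times. If $P$ is the law of a uniformly random permutation of a fixed sequence, $Q$ can be taken to be the empirical distribution of that sequence.
\end{theorem}

For $\epsilon\le1$ and $s\ge\ln3$, the exponent \eqref{eq:c} is optimal up to an absolute constant among exponents that do not depend on $\ZZ$ and $N$. To see this, take $S=(0,\dots,0,1_E)$, with $E$ as in Example~\ref{ex:windows} and $J:=\lfloor e^{1/\epsilon-1}\rfloor$. For $2^k+1$ states the exponent must be at least
\[
  \lim_{N\to\infty}(g-\epsilon d)=kJ(1-\epsilon\ln J)\ge\frac{k}{2e}\,\epsilon e^{1/\epsilon}.
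\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applied to $(0,\dots,0,1_E)$, Theorem~\ref{thm:max} gives
\begin{equation}\label{eq:power}
  \Pex(E)^{1+\epsilon}\le e^{c(s,\epsilon)}\,\Piid(E),
\end{equation}
which is \eqref{eq:linear}. For $g>0$, take $1/\epsilon:=1+d/g$ and divide \eqref{eq:linear} by $\epsilon$. This gives $g+d\le d+10(s+5)e^{1+d/g}$, and \eqref{eq:law} follows from $10e<28$.
\end{proof}

\subsection*{Ville's inequality}

A nonnegative adapted process $S$ is an \emph{e-process for randomness} if $\int S_\tau\dd Q^N\le1$ for all $Q$ and $\tau$ (cf.\ \cite{RRLK}). Under randomness it reaches a level $\lambda$ with probability at most $1/\lambda$; this is the strong validity of \cite{Vovk19}. Under exchangeability it may reach $N^N/N!$ with probability one, as the example in Section~\ref{sec:intro} shows. Bounded memory restores a guarantee that does not deteriorate with $N$.

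\begin{corollary}\label{cor:ville}
Let $S$ be an e-process for randomness with memory $s$. For every exchangeable $P$ on $\ZZ^N$ and all $\lambda,\epsilon>0$,
\[
  P\Bigl(\max_{t\le N}S_t\ge\lambda\Bigr)\le\bigl(e^{c(s,\epsilon)}/\lambda\bigr)^{1/(1+\epsilon)}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:max} to $S^{1/(1+\epsilon)}$ and use Markov's inequality.
\end{proof}

For example, let $T:=\sum_th_t(m_{t-1},z_t)$ be a real-valued additive statistic of an automaton with memory $s$, such as its number of alarms or its cumulative loss. Suppose that $\int e^{\theta T}\dd Q^N\le e^a$ for all $Q$, where $\theta>0$. Then the corollary applies to $(0,\dots,0,e^{\theta T-a})$. So every Chernoff bound $e^{-b}$ for $T$ obtained in this way under randomness gives the bound $e^{-(b-c(s,\epsilon))/(1+\epsilon)}$ under exchangeability.

\subsection*{Tests applied to nonconformity scores}

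A nonconformity measure is a measurable map $A:\ZZ^N\to\mathbb{R}^N$ that commutes with permutations. It is shown in \cite[Section~2]{Vovk19} that a test of exchangeability remains valid when applied to the scores $A(z_1,\dots,z_N)$, whereas a test of randomness need not. The loss of validity is controlled by the memory of the test alone, however complicated $A$ may be.

\begin{corollary}
Let $E\subseteq\mathbb{R}^N$ have memory $s$ and satisfy $\Piid(E)\le\alpha$. For every nonconformity measure $A$, every exchangeable $P$ on $\ZZ^N$, and every $\epsilon>0$,
\[
  P(A\in E)\le\bigl(e^{c(s,\epsilon)}\alpha\bigr)^{1/(1+\epsilon)}.
\]
\end{corollary}

\begin{proof}
The image of $P$ under $A$ is exchangeable, so \eqref{eq:power} applies.
\end{proof}

\subsection*{Real-valued states}

A single real number can record everything that the event of Section~\ref{sec:intro} requires, so real-valued states need some regularity. It is enough that the updates do not amplify errors.

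\begin{corollary}\label{cor:real}
Let $S$ be given by \eqref{eq:process}, but with states in a subset of a ball of radius $R$ in a $D$-dimensional normed space. Suppose that, for some $\Lambda>0$ and all $t,z,m,m'$,
\begin{gather*}
  \|U_t(m,z)-U_t(m',z)\|\le\|m-m'\|,\\
  \varphi_t(m,z)\le e^{\Lambda\|m-m'\|}\varphi_t(m',z),\qquad
  \psi_t(m)\le e^{\Lambda\|m-m'\|}\psi_t(m').
\end{gather*}
Then \eqref{eq:max} holds with $s:=D\ln(1+4R\Lambda N^2)$ and an extra factor $e^{1+\epsilon}$ on the right-hand side.
\end{corollary}

\begin{proof}
Set $\rho:=1/(2\Lambda N^2)$ and take a maximal $\rho$-separated set of states containing $m_0$. By comparing volumes, it has at most $(1+2R/\rho)^D=e^s$ elements. Round the state to a nearest element of this set after every update. The rounded state at time $t$ is within $t\rho$ of the true one. The resulting process $\tilde S$ therefore has memory $s$ and satisfies $e^{-1/2}S_t\le\tilde S_t\le e^{1/2}S_t$. Apply Theorem~\ref{thm:max} to $\tilde S$.
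\end{proof}

For fixed $\epsilon$, $R$, and $\Lambda$, the exponent is $O(D\log N)$ in every observation space. One example is a pass of projected gradient descent over a compact convex set, with convex, Lipschitz, smooth losses and sufficiently small steps, where $S_t$ is the exponential of a multiple of the cumulative loss.

\section{Short samples}\label{sec:short}

To prove Theorem~\ref{thm:max} we will cut a random permutation into blocks. This section compares a single block with a sample with replacement, and the next one deals with the dependence between blocks. From now on all probability spaces are finite.

We use the chain rule for the Kullback--Leibler divergence $\KL$, its joint convexity, and the Gibbs inequality
\begin{equation}\label{eq:gibbs}
  \E_\Pi\ln f\le\KL(\Pi\|P)+\ln\E_Pf,\qquad f\ge0,
\end{equation}
in which equality holds when $\Pi$ is proportional to $fP$. We also use Maclaurin's inequality: if $Y$ is a uniformly random $k$-element subset of $\{1,\dots,n\}$ and $y_1,\dots,y_n\ge0$, then
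\begin{equation}\label{eq:maclaurin}
  \E\prod_{x\in Y}y_x\le\Bigl(\frac1n\sum_{x=1}^ny_x\Bigr)^k.
\end{equation}
Set $\delta(a,b):=a\ln(a/b)-a+b$, with $\delta(0,b):=b$. For $b>0$, the function $a\mapsto\delta(a,b)$ vanishes at $b$ together with its derivative, and its second derivative is $1/a$.

Let $X_1,\dots,X_n$ be drawn uniformly from $[N]:=\{1,\dots,N\}$. The subscripts $\mathrm{wor}$ and $\mathrm{wr}$ indicate sampling without and with replacement. For a process $S=(S_1,\dots,S_n)$ on $[N]^n$, let
\[
  V(S):=\max_\tau\Ewr S_\tau,
\]
the maximum being over the stopping times with values in $\{1,\dots,n\}$.

\begin{lemma}\label{lem:short}
Let $0<q\le1/5$, $n\le N$, and $n-1\le qN$. If $S$ is a process on $[N]^n$ with $W$ states, then, for every stopping time $\tau$,
\[
  (\Ewor S_\tau)^{1+3q}\le(2W)^{2q}\,V(S^{1+3q}).
\]
\end{lemma}

We will tilt the distribution by $S_\tau$ and then replace it by a Markov distribution with the same one-step marginals, a device from Markov decision theory \cite{DS}. As in \cite{JT,SOS}, the cost of each step is small because the information in the state is spread over $N$ items.

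\begin{proof}
Assume $\Ewor S_\tau>0$. Let $\Pi$ be the probability measure proportional to $S_\tau\Pwor$, and set
\begin{equation}\label{eq:L}
  L:=\KL(\Pi\|\Pwor)=\E_\Pi\ln S_\tau-\ln\Ewor S_\tau.
\end{equation}
Let $M_t$ be the state of the automaton at time $t$ if $\tau>t$, and an extra symbol $\dagger$ otherwise. It is a function of $X_1,\dots,X_t$ with at most $2W$ values. Put $Y_t:=\{X_1,\dots,X_{t-1}\}$ and $\pi_{t,m}:=\Pi(M_{t-1}=m)$. Below, $m$ ranges over the values other than $\dagger$ with $\pi_{t,m}>0$. For $x\in[N]$ define
\begin{gather*}
  r_{t,m}(x):=\Pi(X_t=x\mid M_{t-1}=m),\qquad
  a_{t,m}(x):=\Pi(x\in Y_t\mid M_{t-1}=m),\\
  b_{t,m}(x):=\frac{1-a_{t,m}(x)}{N-t+1}.
\end{gather*}
Thus $b_{t,m}$ is the conditional average of the uniform distribution on $[N]\setminus Y_t$. The chain rule and joint convexity give
\begin{equation}\label{eq:tilt}
  \sum_{t,m}\pi_{t,m}\KL(r_{t,m}\|b_{t,m})\le L.
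\end{equation}

Let $\Delta_{t,m}$ be the divergence of the conditional law of $Y_t$, given $M_{t-1}=m$, from the uniform law on $(t-1)$-element sets. Averaged over all values of $M_{t-1}$, it equals the divergence of the unconditional law of $Y_t$ from the uniform law, plus the mutual information between $Y_t$ and $M_{t-1}$. Hence
\begin{equation}\label{eq:info}
  \sum_m\pi_{t,m}\Delta_{t,m}\le L+\ln(2W).
\end{equation}

\emph{One step.} Let $u$ be the uniform distribution on $[N]$. We claim that
\begin{equation}\label{eq:step}
  \KL(r_{t,m}\|u)\le(1+q)\KL(r_{t,m}\|b_{t,m})+\frac2N\Delta_{t,m}.
\end{equation}
For $t=1$ this is clear, since $b_{1,m}=u$ and $\Delta_{1,m}=0$. Let $t>1$, drop the subscripts, and set
\[
  \alpha:=\frac{t-1}{N}\in(0,q],\qquad \beta:=1+\frac1\alpha,\qquad w(a):=\frac{1-a}{1-\alpha}.
\]
Then $b(x)=w(a(x))/N$. The average of $a(x)$ over $x$ is $\alpha$, and that of $w(a(x))$ is $1$. Apply \eqref{eq:gibbs} to the measures $r$ and $b$ and the function $w(a(\cdot))^{1/\alpha}$:
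\begin{align*}
  \KL(r\|u)&=\KL(r\|b)+\sum_xr(x)\ln w(a(x))\\
  &\le(1+\alpha)\KL(r\|b)+\alpha\ln\Bigl(\frac1N\sum_xw(a(x))^\beta\Bigr)\\
  &\le(1+\alpha)\KL(r\|b)+\frac1N\sum_xH(a(x)),
\end{align*}
where $H(a):=\alpha\bigl(w(a)^\beta-1-\beta(w(a)-1)\bigr)$ and we used $\ln y\le y-1$.

We have $H(\alpha)=H'(\alpha)=0$. The function $a(1-a)^{\beta-2}$ attains its maximum over $[0,1]$ at $1/(\beta-1)=\alpha$, and so $a\,w(a)^{\beta-2}\le\alpha$. Therefore
\[
  H''(a)=\frac{\beta\,w(a)^{\beta-2}}{(1-\alpha)^2}\le\frac{1+\alpha}{(1-\alpha)^2}\,\frac1a\le\frac2a,
\]
and $H(a)\le2\delta(a,\alpha)$ on $[0,1]$. Finally, by \eqref{eq:gibbs} and \eqref{eq:maclaurin},
\[
  \sum_x\delta(a(x),\alpha)=\sum_xa(x)\ln\frac{a(x)}{\alpha}
  \le\Delta+\ln\E\prod_{x\in Y}\frac{a(x)}\alpha\le\Delta,
\]
where $Y$ is a uniformly random $(t-1)$-element set. This proves \eqref{eq:step}. Summing \eqref{eq:step}, and using \eqref{eq:tilt} together with \eqref{eq:info} for $t=2,\dots,n$, we get
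\begin{equation}\label{eq:total}
  \sum_{t,m}\pi_{t,m}\KL(r_{t,m}\|u)\le(1+3q)L+2q\ln(2W).
\end{equation}

\emph{The Markov distribution.} Let $h_t(m,x):=\Pi(\tau=t\mid M_{t-1}=m,X_t=x)$, and let $h_t(m,x):=1$ where this is undefined; in particular, $h_n=1$. Define a distribution $\Pi'$ on stopped sequences as follows. In state $m$ at step $t$, draw $X_t$ from $r_{t,m}$, update the state, and stop with probability $h_t(m,X_t)$. Define $P'$ in the same way, but with each $X_t$ drawn from $u$.

By induction on $t$, the events $\{M_{t-1}=m,X_t=x,\tau=t\}$ and $\{M_{t-1}=m,X_t=x,\tau>t\}$ have the same probabilities under $\Pi'$ as under $\Pi$. By \eqref{eq:process}, it follows that $\E_{\Pi'}\ln S_\tau=\E_\Pi\ln S_\tau$. It also follows that $\KL(\Pi'\|P')$ is the left-hand side of \eqref{eq:total}.

Under $P'$ we sample with replacement and use a randomized stopping time, which is a mixture of ordinary ones. With $p:=1+3q$, relations \eqref{eq:gibbs}, \eqref{eq:total}, and \eqref{eq:L} now give
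\[
  \ln V(S^p)\ge\ln\E_{P'}S_\tau^p\ge p\,\E_{\Pi'}\ln S_\tau-\KL(\Pi'\|P')
  \ge p\ln\Ewor S_\tau-2q\ln(2W).\qedhere
\]
\end{proof}

\section{Blocks of a random permutation}\label{sec:blocks}

Now let $X_1,\dots,X_N$ be a uniformly random permutation of $[N]$, and write $\|f\|_p:=(\Ewor f^p)^{1/p}$. The following lemma makes no assumption about memory.

\begin{lemma}\label{lem:blocks}
Let $\ell>1$ and $J\ge2e^\ell$. Let $I_1,\dots,I_B$ be a partition of $\{1,\dots,N\}$ into nonempty sets with $|I_j|-1\le(N-1)/J$. If each $f_j\ge0$ depends only on $(X_t)_{t\in I_j}$, then
\[
  \Ewor\prod_{j=1}^Bf_j\le\exp\bigl(8.1\,e^\ell/\ell\bigr)\prod_{j=1}^B\|f_j\|_{\ell/(\ell-1)}.
\]
\end{lemma}

This is an inequality of Brascamp--Lieb type; for others on the symmetric group see \cite{CLL,BCLM,BC}. We need an exponent close to $1$ and a factor that does not depend on the sizes of the blocks. The proof uses the duality between such inequalities and subadditivity of entropy \cite{CCE}. It reveals the items in a random order, as in Radhakrishnan's proof of Br\'egman's theorem \cite{Rad}.

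\begin{proof}
We may assume $N\ge2$. Give an item $x\in[N]$ the colour $\chi(x):=j$ if $x=X_t$ for some $t\in I_j$. Given $\chi$, the orderings within the blocks are independent. Replacing each $f_j$ by its conditional expectation given $\chi$ therefore leaves the left-hand side unchanged and does not increase the right-hand side. So we may assume that $f_j$ depends only on the set $\chi^{-1}(j)$.

Let $P$ be the law of $\chi$; it is uniform on the colourings with class sizes $|I_1|,\dots,|I_B|$. Assuming that the left-hand side is positive, let $\Pi$ be proportional to $(\prod_jf_j)P$. Let $P_j$ and $\Pi_j$ be the laws of $\chi^{-1}(j)$ under $P$ and $\Pi$, and set $p:=\ell/(\ell-1)$. It suffices to prove that
\begin{equation}\label{eq:subadd}
  \sum_j\KL(\Pi_j\|P_j)\le p\KL(\Pi\|P)+\frac{8.1\,e^\ell}{\ell-1}.
\end{equation}
Indeed, \eqref{eq:gibbs} then gives
\[
  \sum_j\ln\E_Pf_j^p\ge p\sum_j\E_\Pi\ln f_j-\sum_j\KL(\Pi_j\|P_j)
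  \ge p\ln\E_P\prod_jf_j-\frac{8.1\,e^\ell}{\ell-1},
\]
and it remains to divide by $p$.

\emph{Revealing the colours.} Let $\chi\sim\Pi$, and let $\sigma=(\sigma_1,\dots,\sigma_N)$ be an independent uniformly random ordering of $[N]$. Reveal the colours of $\sigma_N,\sigma_{N-1},\dots,\sigma_1$ in turn, and set
\begin{align*}
  \mu_{k,j}&:=\mathbb{P}\bigl(\chi(\sigma_k)=j\mid\sigma,\chi(\sigma_{k+1}),\dots,\chi(\sigma_N)\bigr),\\
  \nu_{k,j}&:=\frac1k\bigl|\{i\le k:\chi(\sigma_i)=j\}\bigr|.
\end{align*}
The class sizes are fixed, so $\nu_{k,j}$ is determined by which of $\sigma_{k+1},\dots,\sigma_N$ have colour $j$. It is the conditional probability of $\chi(\sigma_k)=j$ under $P$, and also under $P_j$. Apply the chain rule for each fixed $\sigma$, using convexity in the second line:
\begin{align}
  \KL(\Pi\|P)&=\sum_{k,j}\E\,\delta(\mu_{k,j},\nu_{k,j}),\label{eq:chain}\\
  \KL(\Pi_j\|P_j)&\le\sum_k\E\bigl(\delta(\mu_{k,j},\nu_{k,j})+\delta(1-\mu_{k,j},1-\nu_{k,j})\bigr).\notag
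\end{align}
Hence \eqref{eq:subadd} will follow from
\begin{equation}\label{eq:goal}
  (\ell-1)\sum_{k,j}\E\,\delta(1-\mu_{k,j},1-\nu_{k,j})\le\KL(\Pi\|P)+8.1\,e^\ell.
\end{equation}
When $\nu_{k,j}\in\{0,1\}$ we have $\mu_{k,j}=\nu_{k,j}$, and the corresponding terms vanish.

\emph{A scalar inequality.} For $\mu\in[0,1]$, $\nu\in(0,1)$, and $h:=\ln(1/\nu)$,
\begin{equation}\label{eq:scalar}
  (h-1)\,\delta(1-\mu,1-\nu)\le\delta(\mu,\nu).
\end{equation}
This is trivial for $h\le1$. For $h>1$, let $F(\mu)$ be the right-hand side minus the left-hand side. Since $F''(\mu)=1/\mu-(h-1)/(1-\mu)$, the function $F$ is convex on $[0,1/h]$ and concave on $[1/h,1]$. It is nonnegative on the first interval because $\nu<1/h$ and $F(\nu)=F'(\nu)=0$. It is then nonnegative on the second because $F(1)=h\nu>0$.

Writing $\ln^+:=\max(\ln,0)$, we deduce from \eqref{eq:scalar} that
\begin{equation}\label{eq:scalar2}
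  (\ell-1)\,\delta(1-\mu,1-\nu)\le\delta(\mu,\nu)+\ln^+(e^\ell\nu)\,\delta(1-\mu,1-\nu).
\end{equation}

\emph{The error term.} Let $\mathcal{G}_k$ be generated by the pairs $(\sigma_i,\chi(\sigma_i))$, $i>k$. Given $\mathcal{G}_k$ and $\chi$, the item $\sigma_k$ is uniform among the $k$ remaining items. Hence
\[
  \E(\mu_{k,j}\mid\mathcal{G}_k)=\mathbb{P}(\chi(\sigma_k)=j\mid\mathcal{G}_k)=\nu_{k,j}.
\]
By convexity in $\mu$, with the subscripts omitted,
\begin{align*}
  \E\bigl(\delta(1-\mu,1-\nu)\mid\mathcal{G}_k\bigr)
  &\le\nu\,\delta(0,1-\nu)+(1-\nu)\,\delta(1,1-\nu)\\
  &=-(1-\nu)\ln(1-\nu)\le\nu.
\end{align*}
In view of \eqref{eq:chain} and \eqref{eq:scalar2}, it remains to bound by $8.1\,e^\ell$ the sum
\begin{equation}\label{eq:error}
  \sum_{k,j}\E\bigl(\nu_{k,j}\ln^+(e^\ell\nu_{k,j})\bigr)=\sum_k\E\ln^+\frac{1+T_k}{t_k},
\end{equation}
where $t_k:=ke^{-\ell}$ and $T_k$ is the number of $i<k$ with $\chi(\sigma_i)=\chi(\sigma_k)$.

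Given $\chi$ and $\sigma_k$, the items $\sigma_1,\dots,\sigma_{k-1}$ are drawn without replacement from $N-1$ items, of which a fraction at most $1/J$ have the colour of $\sigma_k$. By \eqref{eq:maclaurin},
\[
  \E e^{T_k}\le\Bigl(1+\frac{e-1}{J}\Bigr)^{k-1}\le e^{(e-1)t_k/2}.
\]
For $T\ge0$ and $t>0$, considering $t<1$ and $t\ge1$ separately gives
\[
  \ln^+\frac{1+T}{t}\le\ln^+\frac1t+\max(1+T-t,0)\le\ln^+\frac1t+e^{T-t}.
\]
Therefore \eqref{eq:error} is at most
\[
  \sum_{k\ge1}\Bigl(\ln^+\frac1{t_k}+e^{-(3-e)t_k/2}\Bigr)
  \le e^\ell\int_0^\infty\Bigl(\ln^+\frac1t+e^{-(3-e)t/2}\Bigr)\dd t
  =e^\ell\Bigl(1+\frac2{3-e}\Bigr).
\]
The last factor is less than $8.1$, which proves \eqref{eq:goal}.
\end{proof}

\section{Proof of the maximal inequality}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Integrating a function against an exchangeable measure is the same as integrating its average over all permutations. So it suffices to consider a random permutation of a fixed sequence $z_1,\dots,z_N$. We regard $S$ as a process on $[N]^N$ by feeding $z_x$ to the automaton when item $x$ is drawn. With $p:=1+\epsilon$, we will show that
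\begin{equation}\label{eq:bag}
  \Bigl(\Ewor\max_tS_t\Bigr)^p\le e^{c(s,\epsilon)}\,V(S^p).
\end{equation}
This is enough. Indeed, by \eqref{eq:process} and backward induction, $V(S^p)$ is attained by a rule whose decision at time $t$ depends only on $t$ and $m_t$. Hence $V(S^p)=\int S_\tau^p\dd Q^N$ for a stopping time $\tau$ on $\ZZ^N$, where $Q$ is the empirical distribution.

\emph{Parameters.} Set
\begin{gather*}
  x:=1/\epsilon,\qquad \ell:=x+3/2,\qquad J:=\lceil2e^\ell\rceil,\\
  p_1:=\frac{\ell}{\ell-1},\qquad p_2:=1+\frac3J,\qquad r:=\frac{p}{p_2}.
\end{gather*}
Then $J\ge9$ and $J-1\le9e^x$. Also $p/p_1=1+y$, where $y:=1/(2x^2+3x)$. The maximum of $(2x^2+3x)e^{-x}$ over $x>0$ is $9e^{-3/2}$, and so $3/J\le13.5\,e^{-3}y\le3y/4$. It follows that $r>p_1$ and
\begin{equation}\label{eq:kappa}
  \kappa:=\frac{r}{r-p_1}=\frac{1+y}{y-3/J}\le4\Bigl(1+\frac1y\Bigr)=4(1+x)(1+2x)\le4e^{3x}.
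\end{equation}
Divide $\{1,\dots,N\}$ into $B:=\min(J,N)$ consecutive nonempty intervals $I_1,\dots,I_B$ of lengths at most $\lceil N/J\rceil$. Then $|I_j|-1\le(N-1)/J$. So Lemma~\ref{lem:blocks} applies to this partition, and Lemma~\ref{lem:short} applies to each block with $q:=1/J$.

\emph{One block.} Start the automaton at the beginning of $I_j$ in state $m$, and let $m_t$ denote the resulting states. Define
\begin{align*}
  S^{j,m}_t&:=\psi_t(m_t)\prod_{i\in I_j,\ i\le t}\varphi_i(m_{i-1},X_i),\qquad t\in I_j,\\
  f^*_{j,m}&:=\max_{t\in I_j}S^{j,m}_t,\\
  f_{j,m,m'}&:=1_{\{m_{\max I_j}=m'\}}\prod_{i\in I_j}\varphi_i(m_{i-1},X_i),
\end{align*}
and set $V_{j,m}:=V((S^{j,m})^p)$. The function $f_{j,m,m'}^r$ is the last value of a process with $W$ states whose earlier values are zero. Lemma~\ref{lem:short} gives
\begin{equation}\label{eq:f}
  \|f_{j,m,m'}\|_{p_1}^p\le\|f_{j,m,m'}\|_r^p\le(2W)^{2/J}\,\Ewr f_{j,m,m'}^p.
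\end{equation}

Next apply Lemma~\ref{lem:short} to $(S^{j,m})^r$, stopping when $S^{j,m}$ first reaches a level $\lambda>0$, or at the end of the block if it never does. This yields
\[
  \Pwor(f^*_{j,m}\ge\lambda)\le(a/\lambda)^r,\qquad\text{where } a^p:=(2W)^{2/J}V_{j,m}.
\]
Integrating the tail gives $\Ewor(f^*_{j,m})^{p_1}\le\kappa a^{p_1}$. Since $\kappa\ge1$,
\begin{equation}\label{eq:fstar}
  \|f^*_{j,m}\|_{p_1}^p\le\kappa^p(2W)^{2/J}\,V_{j,m}.
\end{equation}

\emph{Joining the blocks.} Fix $j$. Let $v=(v_1,\dots,v_{j-1})$ range over the $W^{j-1}$ sequences of states, and set $v_0:=m_0$. Then
\[
  \max_{t\in I_j}S_t=\sum_vF_v,\qquad F_v:=f^*_{j,v_{j-1}}\prod_{i<j}f_{i,v_{i-1},v_i},
\]
because only the true sequence of states at the ends of the blocks can contribute. Apply Lemma~\ref{lem:blocks} to $F_v$, with the function $1$ on the blocks after $I_j$. Together with \eqref{eq:f}, \eqref{eq:fstar}, and $j\le J$, it gives
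\[
  (\Ewor F_v)^p\le\exp\bigl(8.1\,pe^\ell/\ell\bigr)\,\kappa^p(2W)^2\,
  V_{j,v_{j-1}}\prod_{i<j}\Ewr f_{i,v_{i-1},v_i}^p.
\]
Under sampling with replacement the blocks are independent. Consequently,
\[
  \sum_vV_{j,v_{j-1}}\prod_{i<j}\Ewr f_{i,v_{i-1},v_i}^p=\Ewr S_\tau^p\le V(S^p),
\]
where $\tau$ waits until $I_j$ and then follows the rule attaining $V_{j,m}$ for the state $m$ reached. Use H\"older's inequality for the sum over $v$, and bound the maximum over the at most $J$ blocks by their sum. We obtain
\[
  \Bigl(\Ewor\max_tS_t\Bigr)^p
  \le4\,(J\kappa)^p\exp\bigl(8.1\,pe^\ell/\ell\bigr)\,W^{2+(J-1)\epsilon}\,V(S^p).
\]

\emph{The constant.} Put $\omega:=\epsilon e^{1/\epsilon}$, so that $\omega\ge e$. Since $p=\epsilon(x+1)$ and, by \eqref{eq:kappa}, $J\kappa\le40e^{4x}$, we have
\begin{gather*}
  \ln4\le\omega,\qquad p\ln(J\kappa)\le4\epsilon(x+1)^2\le8\omega,\\
  8.1\,pe^\ell/\ell\le8.1\,e^{3/2}\omega\le37\omega,\qquad 2+(J-1)\epsilon\le10\omega.
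\end{gather*}
The logarithm of the factor in front of $V(S^p)$ is thus at most $(46+10s)\omega\le c(s,\epsilon)$. This proves \eqref{eq:bag}.
\end{proof}

\section{Conclusion}

On the logarithmic scale, randomness and exchangeability are close in every observation space for online tests whose memory is small compared with the evidence they produce. Theorems~\ref{thm:main} and~\ref{thm:converse} determine, up to absolute constants, how much memory it takes to separate them.

Our constants are explicit, but they are too large for conventional significance levels. It would be useful to find the best ones, as Bristiel and Caputo \cite{BC} did for products without memory. We have also not addressed the second half of the efficiency argument in \cite{Vovk19}, which passes from arbitrary tests of exchangeability to conformal martingales. A natural next question is which tests with bounded memory can be matched by conformal martingales in general observation spaces.

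\end{document}
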